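# Mallows Ranking Models: Degrees of Freedom and the Size of the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLE of the dispersion $\theta$ in Mallows' $\phi$ model is known to be biased upwards. We ask by how much, or equivalently, how many degrees of freedom are spent in fitting the central ranking. With $N$ rankings of $n$ items, the MLE is consistent if and only if $N\to\infty$ and $n\theta\sqrt N\to\infty$, and we give an expansion valid throughout this range. If $N\theta^2\to0$, the central ranking costs one degree of freedom per item. As $N\theta^2$ grows, the count first exceeds one by a term of order $(N\theta^2)^{1/3}$, and eventually decays exponentially. For fixed $N$ the fitted ranking regenerates and the estimated dispersion converges to a wrong value, also in the infinite top-$t$ model.

## 1. Introduction

Ranked data often come from a few experts or search engines, each ordering many items. Such data are summarized by a consensus ranking and a measure of how tightly the observations cluster around it. Since the consensus is fitted to the same observations, the agreement looks better than it is. This paper measures that effect.

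Write $\pi(a)$ for the rank of item $a\in[n]=\{1,\dots,n\}$. Let $\operatorname{Inv}(\pi)=\{(a,b):a<b,\ \pi(a)>\pi(b)\}$, and let $\operatorname{inv}(\pi)$ be its size. The *$\phi$ model* of Mallows (1957), with dispersion $\theta>0$ and central ranking $\pi_0$, is
$$\mathbb P_{\theta,\pi_0}(\pi)\propto e^{-\theta\operatorname{inv}(\pi\circ\pi_0^{-1})},\qquad \pi\in\mathfrak S_n. \tag{1.1}$$
Given independent samples $\pi_1,\dots,\pi_N$, the maximum likelihood estimate (MLE) $\widehat\pi_0$ is any ranking attaining the *Kemeny score*
$$K_n=\min_{\sigma\in\mathfrak S_n}\sum_{i=1}^N\operatorname{inv}(\pi_i\circ\sigma^{-1}),$$
which is NP-hard to compute (Bartholdi et al., 1989). The MLE $\widehat\theta\in[0,\infty]$ is the dispersion at which the mean distance to the center equals $K_n/N$.

Meilă & Bao (2010) extended (1.1) to top-$t$ lists of infinitely many items. We call their single parameter model the IGM model. They observed that $\widehat\theta$ tends to be too large. Tang (2019) proved that $\mathbb E\widehat\theta>\theta$ in both models, and left the rate of $\widehat\theta$ open. The mean does not reveal the size of the effect: with positive probability all samples coincide, and then $\widehat\theta=\infty$. We therefore measure the bias by where the distribution of $\widehat\theta$ is centered.

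Existing guarantees for $\widehat\theta$ assume that $\pi_0$ is known or can be recovered. Mukherjee (2016) treated a known center. Busa-Fekete et al. (2019) obtained the optimal rate for a known center, and also for an unknown one given the order $\log n$ samples needed to find it (Caragiannis et al., 2016). Alimohammadi & Asgari (2025) analyzed a joint MLE for other distances, again through recovery of the center. When $N$ is too small for recovery, Braverman & Mossel (2009) bounded the displacements of $\widehat\pi_0$. We know of no asymptotics for $\widehat\theta$ in that case.

The classical example of Neyman & Scott (1948) suggests what to look for. If $n$ Gaussian means are fitted from $N$ observations each, every mean uses up one degree of freedom, and the variance is underestimated by the factor $1-1/N$. A ranking is a discrete parameter and has no dimension. How many degrees of freedom does it use up? When is $\widehat\theta$ consistent? When is it as good as if $\pi_0$ were known?

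Our answers are as follows.

- We characterize consistency and give an expansion of $\widehat\theta$ that is uniform in $n$, $N$ and bounded $\theta$. The bias is governed by one number $\delta(N,\theta)$, the degrees of freedom per item.
- We find the behavior of $\delta$ in every limiting regime. This includes an analog of the theorem of Wilks (1938) and a cube-root correction to it.
- For fixed $\theta$ we find the rate of $\widehat\theta$ in both models. In the $\phi$ model, efficiency takes asymptotically half as many samples as recovery of $\pi_0$.

Our use of regeneration follows Basu & Bhatnagar (2017) and Pitman & Tang (2019); see Banerjee & Jin (2019) for two independent permutations. See also Kunisky et al. (2024), who showed that sorting by scores nearly maximizes the likelihood in tournaments with independent edges, and Boehmer et al. (2023) for other effects of large $n$ in (1.1).

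## 2. Mallows Models: Regeneration and Degrees of Freedom

This section sets up the two models and defines $\delta$. Relabelling the items, we take $\pi_0=id$. Throughout, $0<\theta\le\theta_{\max}$ for an arbitrary fixed $\theta_{\max}$, and
$$q=e^{-\theta},\qquad \lambda=\theta\sqrt{N/3}.$$
Constants $c,C>0$, and those implied by $\asymp$, depend only on $\theta_{\max}$ unless stated otherwise. For items $a<b$ we put $d=b-a$. The letter $Z$ denotes a standard normal variable, and $(q;q)_k=\prod_{j=1}^k(1-q^j)$.

### 2.1. Finite Mallows Models

Under (1.1), $\operatorname{inv}(\pi)$ is a sum of independent geometric variables truncated to $\{0,\dots,k-1\}$, for $k\le n$ (Fligner & Verducci, 1986). For $k\ge2$, the $k$th has variance $\asymp\min(k,1/\theta)^2$ and third moment $O(\min(k,1/\theta)^3)$. So for $n\ge2$ the mean $g_n$ and the variance $v_n=-g_n'$ satisfy
$$g_n(\theta)=\sum_{k=1}^n\Big(\frac1{e^\theta-1}-\frac k{e^{k\theta}-1}\Big),\qquad v_n\asymp n\min(n,1/\theta)^2,\qquad |\theta v_n'|\le Cv_n. \tag{2.1}$$
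The likelihood equation is $g_n(\widehat\theta)=K_n/N$.

We generate $\pi$ by a stationary form of repeated insertion (Doignon et al., 2004; Gnedin & Olshanski, 2012). Let $E_1,E_2,\dots$ be independent standard exponential variables, and put $V_b=\lfloor E_b/\theta\rfloor$ and $U_b=e^{-E_b}$. Start with a list of placeholders that is infinite to the left. For $b=1,\dots,n$, insert item $b$ so that exactly $V_b$ entries follow it.

A final list has probability proportional to $q^{\sum V_b}$. Here $\sum V_b$ is the number of inversions among the items, plus a function of the set of positions they occupy. So the order of the items has law (1.1). Earlier items act as placeholders for later ones. Hence the relative orders on disjoint intervals of items are independent, and each follows the $\phi$ model.

Let $X_{ab}=\operatorname{sgn}(\pi(a)-\pi(b))$, and let $R_{ab}$ be the number of entries following $a$ just before $b$ is inserted. Then
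$$R_{a,a+1}=V_a,\qquad R_{a,b+1}=R_{ab}+1_{\{V_b\le R_{ab}\}},\qquad X_{ab}=1\iff V_b>R_{ab}. \tag{2.2}$$
In particular $X_{ab}=1$ forces $U_a>U_b$. Writing $p_d=\mathbb P(X_{ab}=1)$ and $\mu_d=1-2p_d$, we get
$$X_{ab}=\operatorname{sgn}(U_a-U_b)-2J_{ab},\qquad J_{ab}\in\{0,1\},\qquad 2\,\mathbb EJ_{ab}=\mu_d. \tag{2.3}$$
Taking second differences in $g_n=\sum_{d<n}(n-d)p_d$ recovers Mallows' formula
$$p_d=\frac d{e^{d\theta}-1}-\frac{d+1}{e^{(d+1)\theta}-1}=\int_d^{d+1}F(\theta x)\,dx,\qquad F(x)=-\Big(\frac x{e^x-1}\Big)'. \tag{2.4}$$
The function $F$ is strictly decreasing, equals $\frac12-\frac x6+O(x^3)$, and is $O(xe^{-x})$ at infinity. Thus
$$\mu_d=\tfrac\theta3\big(d+\tfrac12\big)+O(\theta^3d^3),\qquad \mu_d\le C\theta d. \tag{2.5}$$

A superscript $i$ refers to the $i$th sample. The *majority margin* $W_{ab}=\sum_iX^i_{ab}$ is distributed as $W_d:=2\operatorname{Bin}(N,p_d)-N$. If $S_N$ is a simple random walk at time $N$, then
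$$\mathbb P(W_d=k)=\rho_d^N\Big(\frac{p_d}{1-p_d}\Big)^{k/2}\mathbb P(S_N=k),\qquad \rho_d=\sqrt{1-\mu_d^2}. \tag{2.6}$$
Note that $p_1/(1-p_1)=q$ and $\rho_1=1/\cosh(\theta/2)$.

**Proposition 2.1.** *For $d\ge2$ and $k\ge0$, $\mathbb P(W_d=k)\le Ce^{-c\lambda d}\,\mathbb P(W_1=k)$. For $d\ge1$,*
$$\mathbb P(W_d\ge0)\le Ce^{-c\lambda d},\qquad \theta\|W_d^+\|_2\le C\lambda e^{-c\lambda d}.$$

*Proof.* We claim that $\log(\rho_1/\rho_d)\ge c\min(\theta^2d^2,\theta d)$ for $d\ge2$. It suffices to check this along sequences on which $\theta$ and $\theta d$ converge, the latter possibly to infinity. If $\theta d\to0$, the left side is asymptotic to $(\mu_d^2-\mu_1^2)/2$, and (2.5) applies. If $\theta d$ has a finite positive limit, so does the left side, because $F$ is strictly decreasing. If $\theta d\to\infty$, use the decay of $F$.

Since $N\min(\theta^2d^2,\theta d)\ge\lambda d-1$, we get $(\rho_d/\rho_1)^N\le Ce^{-c\lambda d}$ for $d\ge 2$. Also $\rho_1^N\le Ce^{-c\lambda}$. The statements now follow from (2.6), $p_d\le p_1<\frac12$ and $\mathbb ES_N^2=N$. ∎

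### 2.2. Infinite Mallows Models

Let $s_1,s_2,\dots$ be independent with $\mathbb P(s_j=k)=(1-q)q^k$. Give rank $j$ to the $(s_j+1)$th smallest positive integer not yet ranked. This produces a ranking of $\mathbb N_+$ in which the relative order of $[n]$ has law (1.1) (Gnedin & Olshanski, 2010). The IGM model observes its top $t$ items. This list is also the limit in law of the top $t$ items of (1.1) as $n\to\infty$.

The distance from a top-$t$ list to a candidate center $\sigma$ counts the discordant pairs with at least one member in the list. For $\sigma=id$ it is $s_1+\dots+s_t$. Let $K_t^{\rm top}$ be the minimum over $\sigma$ of the total distance to the $N$ samples. The likelihood equation is $t/(e^{\widehat\theta}-1)=K^{\rm top}_t/N$ (Meilă & Bao, 2010).

We can realize all $K_n$ and $K_t^{\rm top}$ on the same $N$ infinite rankings. Call $k$ a *common splitting time* if each of them maps $[k]$ onto itself. List these times as $0=T_0<T_1<\cdots$.

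**Proposition 2.2.** *The blocks between common splitting times are i.i.d. Their length has an exponential moment and mean $(q;q)_\infty^{-N}$. Every MLE $\widehat\pi_0\in\mathfrak S_n$ splits at each $T_j\le n$, and $(T_j,K_{T_j})_{j\ge0}$ is a random walk. If $T_j\le n\le T_{j+1}$, both $K_n$ and $K_n^{\rm top}$ lie in $[K_{T_j},K_{T_{j+1}}]$.*

*Proof.* The integer $k$ is a common splitting time if and only if $s^i_j\le k-j$ for all $i$ and all $j\le k$. This event has probability $u_k=(q;q)_k^N$, and on it the construction starts afresh. The renewal equation gives
$$1-\mathbb Ez^{T_1}=\frac{1-z}{1-\sum_{k\ge1}(u_{k-1}-u_k)z^k}.$$
The coefficients $u_{k-1}-u_k$ lie in $[0,Nq^k]$ and sum to $1-u_\infty<1$. So the denominator is analytic and has no zeros in a disc of radius greater than one. This proves the claims on the length.

All samples put $[T_j]$ before its complement. If $\sigma$ does not, moving $[T_j]$ to the front while keeping both relative orders strictly lowers its score. So every MLE splits at $T_j$, and the score is additive over blocks.

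Finally, both $K_n$ and $K_n^{\rm top}$ count all pairs inside $[T_j]$, which gives the lower bound. For the upper bound use the best order of $[T_{j+1}]$, restricted to $[n]$ or extended by the identity. ∎

### 2.3. Degrees of Freedom

For an array $w=(w_{ab})_{a<b}$ and a finite set $B$ of items, let
$$\mathcal M_B(w)=\max_\sigma\sum_{(a,b)\in\operatorname{Inv}(\sigma)}w_{ab},$$
where $\sigma$ ranges over the rankings of $B$. Write $\mathcal M_n=\mathcal M_{[n]}$. This function of $w$ is nonnegative, nondecreasing and 1-Lipschitz for the $\ell^1$ norm. If $[n]$ is cut into intervals $B$, then
$$0\le\mathcal M_n(w)-\sum_B\mathcal M_B(w)\le\sum_{a<b\text{ in different intervals}}w_{ab}^+. \tag{2.7}$$
The first inequality follows by concatenating rankings, and the second by restricting one.

The gain from fitting the center is
$$G_n=\sum_i\operatorname{inv}(\pi_i)-K_n=\mathcal M_n(W).$$
So $2\theta G_n$ is twice the log-likelihood ratio of $\widehat\pi_0$ against $\pi_0$. In a regular model, the mean of this statistic is asymptotically the number of fitted parameters. We therefore define the *degrees of freedom per item* by
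$$\delta=\delta(N,\theta)=\lim_{n\to\infty}\frac{2\theta\,\mathbb EG_n}{n}.$$

**Proposition 2.3.** *The limit exists, and $0<\delta\le C$. Moreover:*

1. *$0\le n\delta-2\theta\,\mathbb EG_n\le C/\lambda$.*
2. *$\theta\|G_n\|_2\le Cn\min(1,n\lambda)$.*
3. *If $n\ge2$ and $\lambda\le\Lambda$, then $\theta\,\mathbb EG_n\ge c_\Lambda\, n\min(1,n\lambda)$ for some $c_\Lambda>0$.*
4. *If $\lambda\ge1$, then $\mathbb E\big|G_n-\sum_{a<n}W^+_{a,a+1}\big|\le Ce^{-c\lambda}\,n\,\mathbb EW_1^+$.*

*Proof.* By (2.7), $\mathbb EG_n$ is superadditive, so the limit exists. At most $d$ pairs at distance $d$ cross a given cut, and $\theta\sum_dd\,\mathbb EW_d^+\le C/\lambda$ by Proposition 2.1. Cutting $[kn]$ into $k$ intervals and letting $k\to\infty$ gives part 1. Part 2 follows from $G_n\le\sum W_{ab}^+$ and Proposition 2.1. Parts 2 and 3 give the bounds on $\delta$.

For part 3, rank $[\ell]$ by increasing $\sum_iU_a^i$, and let $Y_i=U_1^i-U_2^i$. By symmetry,
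$$\mathbb E\big[\operatorname{sgn}(Y_1)1_{\{\sum_iY_i>0\}}\big]=\tfrac12\,\mathbb P\Big(\Big|\sum_{i\ge2}Y_i\Big|<|Y_1|\Big)\ge\frac c{\sqrt N}.$$
The inequality holds because the inner sum is symmetric and unimodal, with variance at most $N/6$. By (2.3) and (2.5), $\mathbb EG_\ell\ge c\ell^2\sqrt N-CN\theta\ell^3$ for $\ell\ge2$. Hence there is $\epsilon>0$ such that $\theta\,\mathbb EG_\ell\ge c\lambda\ell^2$ for $2\le\ell\le\epsilon/\lambda$.

If $\lambda\le\epsilon/2$, apply superadditivity with blocks of length $\ell=\min(n,\lfloor\epsilon/\lambda\rfloor)$. If $\epsilon/2<\lambda\le\Lambda$, use blocks of length two, for which
$$\theta\,\mathbb EG_2=\rho_1^N\,\mathbb E\big[\theta S_N^+e^{-\theta S_N/2}\big]\ge c_\Lambda.$$
Here we used $\rho_1^N\ge e^{-3\lambda^2/8}$ and $\mathbb P(\frac12\le S_N/\sqrt N\le2)\ge c$.

For part 4, transpose every pair $(a,a+1)$ with $W_{a,a+1}>0\ge W_{a-1,a}$, where $W_{0,1}=0$. These pairs are disjoint, so
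$$-\sum_{a<n}W_{a,a+1}^+1_{\{W_{a-1,a}>0\}}\le G_n-\sum_{a<n}W_{a,a+1}^+\le\sum_{b-a\ge2}W_{ab}^+.$$
By (2.2), $W_{a-1,a}$ and $W_{a,a+1}$ are independent given $(V_a^i)_{i\le N}$. The first is increasing in these variables and the second is decreasing. By Harris' inequality, each term in the sum on the left has mean at most $\mathbb EW_1^+\,\mathbb P(W_1>0)$. Proposition 2.1 now bounds both sides. ∎

## 3. Size of the Bias of the MLE

We first state the results, and then prove them in order.

### 3.1. Main Theorems

Let $\mathcal I=N\theta^2v_n(\theta)$, the Fisher information for $\log\theta$ when $\pi_0$ is known.

**Theorem 3.1 (Consistency and rate of $\widehat\theta$).** *Consider the model (1.1) along any sequence of triples $(n,N,\theta)$ with $n\ge2$, $N\ge1$ and $\theta\le\theta_{\max}$. Then $\widehat\theta/\theta\to1$ in probability if and only if*
$$N\to\infty\quad\text{and}\quad n\theta\sqrt N\to\infty. \tag{3.1}$$
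*In that case there are random variables $\zeta$ converging in law to $\mathcal N(0,1)$ such that*
$$\frac{\widehat\theta}\theta-1=(1+o_{\mathbb P}(1))\,\frac{n\,\delta(N,\theta)}{2\mathcal I}+\frac{\zeta}{\sqrt{\mathcal I}}. \tag{3.2}$$

It remains to find $\delta$. For $x>0$ and independent standard normal variables $\xi_a,\eta_{ab}$, define
$$w_{ab}=\xi_a-\xi_b+\eta_{ab}-x\big(b-a+\tfrac12\big),\qquad D(x)=\lim_{n\to\infty}\frac{2x}n\,\mathbb E\mathcal M_n(w). \tag{3.3}$$
The existence of this limit is part of the next result.

**Theorem 3.2 (Degrees of freedom).**

*(a) If $N\to\infty$ and $\lambda\to0$, then $\delta\to1$.*

*(b) If $N\to\infty$ and $\lambda\to x\in(0,\infty)$, then $\delta\to D(x)$.*

*(c) If $\lambda\to\infty$, then*
$$\delta\sim\frac{\theta}{\sinh^2(\theta/2)}\sqrt{\frac2{\pi N}}\,\Big(\cosh\frac\theta2\Big)^{-2\lfloor N/2\rfloor}.$$

*(d) If $N$ is fixed and $\theta\to0$, then $\delta$ has a limit $\delta_N$. We have $\delta_N\ge2-\pi^2/9>0.9$ for every $N$, and $\delta_N\to1$ as $N\to\infty$.*

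Part (a) says that at high noise the central ranking behaves like $n$ real parameters. If also $n\theta\to\infty$, then $\mathcal I\sim nN$, and (3.2) reads
$$\frac{\widehat\theta}\theta=1+\frac{1+o_{\mathbb P}(1)}{2N}+\frac\zeta{\sqrt{nN}}.$$
In this regime $\widehat\theta$ is efficient exactly when $n=o(N)$. The corrected estimate $(1-\frac1{2N})\widehat\theta$ remains efficient for $n=O(N)$.

One might expect $D$ to decrease from one to zero, since a discrete parameter is eventually found without error. It does not.

**Theorem 3.3 (Cube-root excess).** *As $x\to0$, $D(x)-1$ is positive and $D(x)-1\asymp x^{2/3}$.*

The last theorem fixes $\theta$ and covers both models. For the IGM model, read $n=t$ and $v_n=t/(4\sinh^2(\theta/2))$.

**Theorem 3.4 (Fixed dispersion).** *Fix $\theta>0$ in the $\phi$ model or the IGM model.*

*(a) Let $N\ge2$ be fixed and $n\to\infty$. Then $\sqrt n(\widehat\theta-\theta_N^*)$ converges in law to a nondegenerate centered normal variable, where $\theta_N^*\in(\theta,\infty)$ is given by*
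$$\frac1{e^{\theta_N^*}-1}=\frac1{e^\theta-1}-\frac{\delta(N,\theta)}{2N\theta}. \tag{3.4}$$

*(b) Let $N\to\infty$, with $n=n(N)$ arbitrary. Then (3.2) holds. Moreover, $\sqrt{Nv_n}\,(\widehat\theta-\theta)$ converges in law to $\mathcal N(0,1)$ if and only if $n=o\big(N^2\cosh^{2N}(\theta/2)\big)$.*

So for fixed $\theta$, the rate of $\widehat\theta$ is
$$(nN)^{-1/2}+N^{-3/2}\big(\cosh\tfrac\theta2\big)^{-N}.$$
For bounded $n$ this is the order $N^{-1/2}$ predicted by Tang (2019). The second term is not reduced by adding items.

For comparison, $\mathbb P(\widehat\pi_0=\pi_0)\to1$ in the $\phi$ model if and only if $n=o\big(\sqrt N\cosh^N(\theta/2)\big)$. Indeed, recovery holds if all $W_{ab}<0$. It fails if one of the independent margins $W_{2j-1,2j}$ is positive. Both events are estimated by (2.6) and Proposition 2.1. Thus recovery needs about $\log n/\log\cosh(\theta/2)$ samples, and efficiency of $\widehat\theta$ needs half as many.

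Several questions remain. We compute $\delta_2$ in Section 4, but do not know $\delta_N$ for $N\ge3$, or whether $(D(x)-1)/x^{2/3}$ converges. For short top-$t$ lists with $\theta\to0$, we expect one degree of freedom per distinct observed item, but have not proved it.

### 3.2. Proof of Theorem 3.1

Put
$$\zeta_0=\frac{Ng_n(\theta)-\sum_i\operatorname{inv}(\pi_i)}{\sqrt{Nv_n}},\qquad Q=\sqrt{\mathcal I}\,\zeta_0+\theta G_n.$$
The likelihood equation becomes
$$H\Big(\frac{\widehat\theta}\theta-1\Big)=\frac Q{\mathcal I},\qquad\text{where } H(y)=\int_0^y\frac{v_n(\theta+\theta u)}{v_n(\theta)}\,du.$$
The function $H$ is increasing. By (2.1), $H(y)=y+O(y^2)$ uniformly for $|y|\le\frac12$. So $\widehat\theta/\theta\to1$ in probability if and only if $Q/\mathcal I\to0$ in probability, and then
$$\widehat\theta/\theta-1=(1+o_{\mathbb P}(1))\,Q/\mathcal I. \tag{3.5}$$
Also $\mathcal I\asymp nN\min(1,n\theta)^2$, so (3.1) is equivalent to $\mathcal I/n\to\infty$.

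**Sufficiency:** Proposition 2.3(2) gives $\mathbb E|Q|\le\sqrt{\mathcal I}+Cn=o(\mathcal I)$.

**Necessity:** Pass to a subsequence on which $\mathcal I/n$ is bounded, and let the constants depend on this bound. Then $\lambda$ is bounded and $\mathcal I\le Cn\min(1,n\lambda)^2$. Put $m=n\min(1,n\lambda)$, so that $\mathcal I\le Cm$ and $\sqrt{\mathcal I}\le Cm$.

Proposition 2.3 gives $\mathbb EQ\ge cm$ and $\|Q\|_2\le Cm$. By the Paley–Zygmund inequality, $\mathbb P(Q\ge\mathbb EQ/2)\ge c$. Hence $Q/\mathcal I$ does not tend to zero in probability.

**Expansion:** Assume (3.1). The Lyapunov ratio of $\zeta_0$ is $O((nN)^{-1/2})$, so $\zeta_0$ is asymptotically standard normal. By (3.5), it suffices to prove
$$\mathbb E|2\theta G_n-n\delta|=o\big(n\delta+\sqrt{\mathcal I}\big). \tag{3.6}$$
Passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

Suppose $\lambda$ is bounded. Then $n\to\infty$, and $\delta$ is bounded below by Proposition 2.3(3). Cut $[n]$ into at most $2n/\ell$ intervals of length at most $\ell$, where $\ell\le n$. Their gains are independent. By (2.7) and Proposition 2.3(1)–(2),
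$$\mathbb E|2\theta G_n-n\delta|\le C\Big(\frac n{\lambda\ell}+\sqrt{n\ell}\Big).$$
The first term covers the pairs crossing the cuts and the error in the block means. The second bounds the standard deviation of the sum of the block gains. Since $n\lambda\to\infty$, we can choose $\ell$ with $\lambda\ell\to\infty$ and $\ell=o(n)$. This proves (3.6).

Suppose $\lambda\to\infty$. Proposition 2.3(4) gives $\delta\sim2\theta\,\mathbb EW_1^+$. The sequence $\theta W_{a,a+1}^+$ is 1-dependent, and has bounded second moments by Proposition 2.1. Applying Proposition 2.3(4) again,
$$\mathbb E|2\theta G_n-n\delta|=o(n\delta)+O(\sqrt n). \tag{3.7}$$
Since $n=o(\mathcal I)$, this proves (3.6). ∎

### 3.3. Proof of Theorem 3.2

Parts (a), (b) and (d) are reduced to a single block by Proposition 2.3(1):
$$0\le\delta-\frac{2\theta\,\mathbb EG_\ell}\ell\le\frac C{\lambda\ell}. \tag{3.8}$$

On a block we use the Hoeffding decomposition. The kernel $h(u,u')=\operatorname{sgn}(u-u')-2(u-u')$ on $[0,1]^2$ is antisymmetric, integrates to zero in each variable, and has mean square $\frac13$. Set
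$$\xi_a^N=\sqrt{3/N}\,\sum_i(2U_a^i-1),\qquad \eta_{ab}^N=\sqrt{3/N}\,\sum_ih(U_a^i,U_b^i).$$
The variables $\xi^N_a$ and $\eta^N_{ab}$, $a<b$, are centered and uncorrelated, with unit variance. By (2.3) and (2.5),
$$\sqrt{3/N}\,W_{ab}=\xi_a^N-\xi_b^N+\eta_{ab}^N-\lambda\big(d+\tfrac12\big)+\varepsilon_{ab},\qquad \|\varepsilon_{ab}\|_2\le C\big(\sqrt{\theta d}+\lambda\theta^2d^3\big). \tag{3.9}$$
Note also that $\theta G_\ell=\lambda\,\mathcal M_\ell(\sqrt{3/N}\,W)$.

**Part (a):** Fix $A>0$ and take $\ell=\lceil A/\lambda\rceil$. Then $\ell\to\infty$ and $\theta\ell\to0$. Since $\lambda/\ell\le A/\ell^2$, errors of size $o(\ell^2)$ in $\mathbb E\mathcal M_\ell$ are negligible. By the Lipschitz property, we may drop $\varepsilon_{ab}$ and $\lambda/2$ from (3.9). We show that $\eta^N$ may be dropped too.

Regard $\eta^N$ as an antisymmetric $\ell\times\ell$ matrix, and let $P^\sigma_{ab}=1_{\{\sigma(a)>\sigma(b)\}}$. Then
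$$\sum_{\operatorname{Inv}(\sigma)}\eta^N_{ab}=\tfrac12\langle\eta^N,P^\sigma-P^{id}\rangle.$$
Each $P^\sigma$ is a permuted strictly triangular matrix of ones. Its nonzero singular values are $1/\big(2\sin\frac{(2j-1)\pi}{4\ell-2}\big)\le\ell/j$, for $1\le j<\ell$. Hölder's inequality for Schatten norms, with exponents $4$ and $4/3$, gives
$$\max_\sigma\Big|\sum_{\operatorname{Inv}(\sigma)}\eta^N_{ab}\Big|\le C\ell\,\big(\operatorname{tr}(\eta^N)^4\big)^{1/4}.$$

In the trace, the $O(\ell^3)$ terms with a repeated item have bounded means. Expand a term with four distinct items over the samples. Since $h$ integrates to zero in each variable, a product has mean zero unless all four factors come from the same sample. So such a term has mean $O(1/N)$. The expected maximum is therefore at most $C\ell^2(\ell^{-1}+N^{-1})^{1/4}=o(\ell^2)$.

The remaining array is $y_a-y_b$, where $y_a=\lambda a+\xi_a^N$. Sorting the $y_a$ collects all its positive entries and no negative ones. By the central limit theorem and a Riemann sum,
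$$\frac{2\theta\,\mathbb EG_\ell}\ell=2\lambda\sum_{d<\ell}\Big(1-\frac d\ell\Big)\mathbb E(\xi_1^N-\xi_2^N-\lambda d)^++o(1)\ \longrightarrow\ 2\int_0^A\Big(1-\frac uA\Big)\mathbb E(\sqrt2Z-u)^+du.$$
As $A\to\infty$, the right side tends to $\mathbb E[((\sqrt2Z)^+)^2]=1$. The error in (3.8) is at most $C/A$, so $\delta\to1$.

**Part (b):** Fix $\ell$. The array (3.9) has bounded second moments, and converges in law to the array $w$ of (3.3). So $2\theta\,\mathbb EG_\ell/\ell\to D_\ell:=2x\,\mathbb E\mathcal M_\ell(w)/\ell$. By (3.8), every limit point of $\delta$ lies in $[D_\ell,D_\ell+C/(x\ell)]$ for every $\ell$. Hence $D_\ell$ and $\delta$ converge to a common limit.

**Part (c):** By Proposition 2.3(4) and (2.6),
$$\delta\sim2\theta\rho_1^N\sum_{k>0}ke^{-\theta k/2}\,\mathbb P(S_N=k).$$
The weights $ke^{-\theta k/2}$ are concentrated on $k=O(1/\theta)=o(\sqrt N)$. There $\mathbb P(S_N=k)\sim\sqrt{2/(\pi N)}$ for $k\equiv N\pmod 2$, and this is also an asymptotic upper bound for all $k$. The weights sum to $1/(2\sinh^2\frac\theta2)$ over even $k$, and to $\cosh\frac\theta2/(2\sinh^2\frac\theta2)$ over odd $k$. The formula follows.

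**Part (d):** Fix $A>0$ and take $\ell=\lceil A/\theta\rceil$, which is the scaling of Starr (2009). The variables $L_a=\log(e^{E_a}-1)$ are standard logistic.

By (2.2), $b\mapsto\theta R_{ab}$ is a Markov chain with steps in $\{0,\theta\}$ and drift $\theta(1-e^{-r-\theta})$ at $r$. The equation $r'=1-e^{-r}$, $r(0)=E_a$, has solution $r(u)=\log(1+e^{L_a+u})$. The martingale part of the chain has variance at most $\theta^2\ell$. So Gronwall's inequality gives $\mathbb E|\theta R_{ab}-r(\theta d)|\le C_A\sqrt\theta$ for $d\le\ell$. Since $E_b$ is independent of $(E_a,R_{ab})$ and has a bounded density,
$$\mathbb P\big(X_{ab}\ne\operatorname{sgn}(L_b-L_a-\theta d)\big)\to0\quad\text{uniformly in }d\le\ell. \tag{3.10}$$

Thus, up to $o(\ell^2)$ comparisons in expectation, the $i$th sample sorts the numbers $\theta a-L_a^i$. The same holds if the $\theta a$ are replaced by the order statistics of $\ell$ independent uniform points of $[0,A]$. Therefore $\mathbb EK_\ell=\mathbb EK_\ell'+o(\ell^2)$, where $K'_\ell$ is the Kemeny score of the $N$ coordinate rankings of $\ell$ i.i.d. points of $\mathbb R^N$. The law of these points does not involve $\theta$.

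Deleting one point at a time from an optimal ranking shows that $\ell\,\mathbb EK'_{\ell-1}\le(\ell-2)\,\mathbb EK'_\ell$. So $\mathbb EK_\ell'/\binom\ell2$ is nondecreasing and bounded, and converges. By (2.1), $g_\ell(\theta)/\ell^2$ converges as well. Hence $2\theta\,\mathbb EG_\ell/\ell$ converges for each $A$, and (3.8) shows that $\delta_N$ exists. Part (a) and a diagonal argument give $\delta_N\to1$.

For the lower bound, rank the items by $\theta a-\frac1N\sum_iL_a^i$. Let $\Delta_i=L_2^i-L_1^i$, and let $\bar\Delta$ be their average. Using (3.10), then letting $A\to\infty$, and finally using symmetry,
$$\delta_N\ge2N\,\mathbb E\int_0^{\bar\Delta^+}\operatorname{sgn}(\Delta_1-u)\,du=N\big(\mathbb E|\Delta_1|-\mathbb E|\Delta_1-\bar\Delta|\big).$$
By (2.4) and (3.10), $\mathbb P(\Delta_1>u)=F(u)$. So $\mathbb E|\Delta_1|=2$, and $\Delta_1$ has density $\frac16$ at zero. Its characteristic function is $\varphi=e^{-\psi}$, where $\psi(u)=2\sum_{j\ge1}\log(1+u^2/j^2)$ satisfies $\psi''\le2\pi^2/3$. By Taylor's formula and $e^y\ge1+y$, the characteristic function of $\Delta_1-\bar\Delta$ satisfies
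$$e^{-\psi(u-u/N)-(N-1)\psi(u/N)}\ge\varphi(u)\Big(1+\frac{u\psi'(u)-\pi^2u^2/3}N\Big).$$
Now apply $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos uY)\,u^{-2}du$. Integration by parts and Fourier inversion give
$$\delta_N\ge\frac2\pi\int_0^\infty\Big(-\frac{\varphi'(u)}u-\frac{\pi^2}3\varphi(u)\Big)du=2-\frac{2\pi^2}3\cdot\frac16=2-\frac{\pi^2}9.\qquad∎$$

### 3.4. Proof of Theorem 3.3

Put $y_a=xa+\xi_a$, so that $w_{ab}=y_a-y_b+\eta_{ab}-x/2$. Let $\tau$ rank the items by increasing $y_a$. Comparing sums with integrals,
$$\lim_{n\to\infty}\frac1n\,\mathbb E\sum_{\operatorname{Inv}(\tau)}w_{ab}=\sum_{d\ge1}\Big(\mathbb E(\sqrt2Z-xd)^+-\frac x2\,\mathbb P(\sqrt2Z>xd)\Big)=\frac1{2x}+O(1).$$
Relabel the items so that $y_{(1)}<\dots<y_{(n)}$. Comparing an arbitrary ranking with $\tau$ pair by pair gives
$$\mathcal M_n(w)=\sum_{\operatorname{Inv}(\tau)}w_{ab}+\mathcal M_n(w'),\qquad w'_{jk}=\eta'_{jk}-(y_{(k)}-y_{(j)})\pm\frac x2.$$
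The signs are determined by $\xi$. Given $\xi$, the $\eta'_{jk}$ are independent and standard normal. It suffices to show that $\lim_n\mathbb E\mathcal M_n(w')/n\asymp x^{-1/3}$.

Let $\nu(r)$ be the number of pairs with $|y_a-y_b|\le r$. For $r\ge x$,
$$\mathbb E\nu(r)\le n\,\mathbb E\,\#\{d\ge1:|xd-\sqrt2Z|\le r\}\le3nr/x. \tag{3.11}$$

**Lower bound:** Insert $k$ items in turn, each at the front or the back, whichever is better. This shows that
$$\mathbb E\mathcal M_k(\eta')\ge\sum_{j<k}\sqrt{j/(2\pi)}\ge c(k^{3/2}-1).$$
Cut the real line into cells of length $r\ge x$, and reorder the items within each cell. Inside a cell, $w'\ge\eta'-2r$. At most $xn/r+2$ cells meet $[0,xn]$, and they contain $n-O(1/x)$ of the points $y_a$ in expectation. By (2.7), Jensen's inequality and (3.11),
$$\lim_{n\to\infty}\frac1n\,\mathbb E\mathcal M_n(w')\ge c\sqrt{\frac rx}-\frac{cx}r-\frac{6r^2}x.$$
Take $r=\epsilon x^{1/3}$ with a small constant $\epsilon$. The right side is then at least $c'x^{-1/3}$ for small $x$.

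**Upper bound:** We use the following estimate. It is close in spirit to the entropy bounds of Mao et al. (2018), and its first step is the Gaussian form of a theorem of de la Vega (1983); see also Spencer (1971).

**Proposition 3.5.** *If the $\eta_{ab}$ are independent standard normal variables and $0<r\le1$, then $\mathbb E\mathcal M_n(\eta-r)\le Cn/r$.*

For $r\ge x$ we have $w'_{jk}\le\eta'_{jk}-r+2r\,1_{\{y_{(k)}-y_{(j)}\le2r\}}$. Proposition 3.5 and (3.11) give
$$\mathbb E\mathcal M_n(w')\le\frac{Cn}r+\frac{12nr^2}x.$$
Taking $r=x^{1/3}$ completes the proof of the theorem. ∎

*Proof of Proposition 3.5.* Let $m_k=\mathbb E\mathcal M_k(\eta)$. Among the rankings of $[2k]$ with a given set of first $k$ items, the best value has mean $2m_k$. It is a $\sqrt2k$-Lipschitz function of $\eta$ for the Euclidean norm. There are at most $4^k$ such sets, so Gaussian concentration gives $m_{2k}\le2m_k+Ck^{3/2}$. Hence $m_k\le Ck^{3/2}$ when $k$ is a power of two.

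Choose such a $k$ with $r^{-2}\le k<2r^{-2}$. Gaussian concentration also gives
$$\mathbb Ee^{r\mathcal M_k(\eta)}\le e^{rm_k+r^2k^2/4}\le e^{Ck}.$$
By superadditivity we may assume that $k$ divides $n$. Cut the ranked list of $\sigma$ into consecutive groups of $k$ items, and let $\bar\sigma$ be obtained by sorting each group. The inversions of $\sigma$ are those of $\bar\sigma$ together with those inside the groups. So
$$\mathcal M_n(\eta-r)\le\max_{\bar\sigma}\Big(\sum_{\operatorname{Inv}(\bar\sigma)}(\eta_{ab}-r)+\sum_{\text{groups }B}\mathcal M_B(\eta)\Big).$$
For fixed $\bar\sigma$, the terms use disjoint sets of pairs and are independent. Put $z=\mathbb Ee^{r(Z-r)}=e^{-r^2/2}$. The $z$-multinomial identity gives
$$\mathbb Ee^{r\mathcal M_n(\eta-r)}\le e^{Cn}\sum_{\bar\sigma}z^{\operatorname{inv}(\bar\sigma)}=e^{Cn}\frac{(z;z)_n}{(z;z)_k^{n/k}}\le e^{Cn}(z;z)_\infty^{-n/k}.$$
Finally, $-\log(z;z)_\infty\le\pi^2/(3r^2)\le\pi^2k/3$. So the right side is at most $e^{C'n}$, and Jensen's inequality finishes the proof. ∎

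### 3.5. Proof of Theorem 3.4

Here the constants may depend on $\theta$.

**Part (a):** Since $K_{T_1}\le NT_1^2$, the steps of the random walk in Proposition 2.2 have all moments. Put $\kappa=\mathbb EK_{T_1}/\mathbb ET_1$. By the renewal-reward central limit theorem, both $(K_n-\kappa n)/\sqrt n$ and $(K_n^{\rm top}-\kappa n)/\sqrt n$ converge to a centered normal law with variance
$$\operatorname{Var}(K_{T_1}-\kappa T_1)/\mathbb ET_1.$$
Two samples can disagree in the first block, so $\kappa>0$. The centered variable $K_{T_1}-\kappa T_1$ equals $-\kappa$ when $T_1=1$, so the variance is positive.

The variables $K_n/n$ are bounded in $L^2$. Hence
$$\kappa=\lim_n\frac{\mathbb EK_n}n=\frac N{e^\theta-1}-\frac\delta{2\theta}.$$
Since $\kappa>0$ and $\delta>0$, (3.4) defines $\theta_N^*\in(\theta,\infty)$. By (2.1), $g_n(\vartheta)=n/(e^\vartheta-1)+O(1)$ locally uniformly in $\vartheta>0$. The delta method applied to the likelihood equations gives the claim.

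**Part (b):** Given (3.2), the standard normal limit holds if and only if $n\delta/\sqrt{\mathcal I}\to0$. By Theorem 3.2(c), this ratio is of order $\sqrt n\,N^{-1}\cosh^{-N}(\theta/2)$, which gives the criterion. It remains to prove (3.2) for the IGM model.

Let $\widetilde X_{ab}=X_{ab}1_{\{\min(\pi(a),\pi(b))\le t\}}$ and $\widetilde W_{ab}=\sum_i\widetilde X^i_{ab}$. Unobserved items may be ranked last. So the gain from fitting the center is $G^{\rm top}=\mathcal M_k(\widetilde W)$, for any $k$ exceeding all observed items. Put $n'=(t-\lceil\theta^{-1}\log N\rceil)^+$. We show that
$$\mathbb E|G^{\rm top}-G_{n'}|=O(\log^2N). \tag{3.12}$$
Together with (3.7), this gives (3.6) for $G^{\rm top}$, since $\mathcal I\asymp Nt$. The proof of Theorem 3.1 then applies with $g_n$ replaced by $t/(e^\theta-1)$ and $\operatorname{inv}(\pi_i)$ by $s^i_1+\dots+s_t^i$.

We need two facts about (1.1), both of which pass to top-$t$ lists as $n\to\infty$.

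- The insertion scheme gives $\pi(a)\ge a-V_a$. With the reflection symmetry of the model, this yields the bounds $\mathbb P(\pm(\pi(a)-a)\ge j)\le q^j$ of Bhatnagar & Peled (2015).
- Exchanging the ranks of an inverted pair lowers $\operatorname{inv}$ by at least one. So $\mathbb P(\widetilde X_{ab}=1)\le q\,\mathbb P(\widetilde X_{ab}=-1)$, and hence $\mathbb Ee^{\theta\widetilde W_{ab}}\le1$.

By (2.7),
$$|G^{\rm top}-G_{n'}|\le\sum_{a<b\le n'}|\widetilde W_{ab}-W_{ab}|+\sum_{a<b,\ b>n'}\widetilde W_{ab}^+.$$
The first sum has mean at most $N\sum_{a\le n'}(n'-a)q^{t-a}\le C$. In the second, $\widetilde X_{ab}=1$ forces $\pi(b)\le t$, so
$$\mathbb E\widetilde W_{ab}^+\le\min\big(1/\theta,\ Np_d,\ Nq^{b-t}\big).$$
Each of the $O(\log N)$ values $b\in(n',\,t+2\theta^{-1}\log N]$ contributes $O(\log N)$. Larger values of $b$ contribute at most $\sum_{b,d}N\sqrt{p_d\,q^{b-t}}=O(1)$ in total. This proves (3.12). ∎

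## 4. Exact and Numerical Results for Two Rankings

For $N=2$ the bias has a closed form. It involves the *effective length* $1/(q;q)_\infty$, which Tang (2019) used to select the model size $t$.

**Proposition 4.1.** *Let $f(\theta)=-\log(e^{-\theta};e^{-\theta})_\infty$. Then*
$$\delta(2,\theta)=4\theta\Big(2f''(\theta)+2\coth\frac\theta2\,f'(\theta)-\frac1{(e^\theta-1)^2}\Big).$$
*In particular, $\delta_2=(30-2\pi^2)/9$, and $\theta_2^*/\theta\to18/(3+\pi^2)$ as $\theta\to0$.*

*Proof.* By the triangle inequality, $K_n=\operatorname{inv}(\pi_1\circ\pi_2^{-1})$. So $G_n$ is twice the number of pairs inverted in both samples, and $\delta=4\theta\sum_dp_d^2$.

Put $x_d=1/(e^{d\theta}-1)$. Then $p_d=dx_d-(d+1)x_{d+1}$ and $(1-q)x_dx_{d+1}=qx_d-x_{d+1}$. Expanding the square gives
$$\sum_dp_d^2=2\sum_dd^2x_d(1+x_d)-2\coth\frac\theta2\sum_ddx_d-x_1^2.$$
The two sums on the right are $f''$ and $-f'$, which proves the formula.

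The transformation law of Dedekind's eta function reads
$$f(\theta)=\frac{\pi^2}{6\theta}+\frac12\log\frac\theta{2\pi}-\frac\theta{24}+f(4\pi^2/\theta).$$
The last term and its derivatives are exponentially small as $\theta\to0$. Substituting gives $\theta\sum_dp_d^2\to(15-\pi^2)/18$, and (3.4) gives the limit of $\theta_2^*/\theta$. ∎

Table 1 evaluates these formulas. With two rankings and small $\theta$, the MLE overstates the dispersion parameter by about 40%, however many items are ranked.

*Table 1. Degrees of freedom per item and limiting value of $\widehat\theta/\theta$ for $N=2$.*

| $\theta$ | $\to0$ | $0.1$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $\delta(2,\theta)$ | 1.14 | 1.04 | 0.71 | 0.42 | 0.12 |
| $\theta_2^*/\theta$ | 1.40 | 1.35 | 1.22 | 1.13 | 1.04 |

## 5. Conclusion

The upward bias of the Mallows dispersion estimate is controlled by the number of degrees of freedom spent on the central ranking. This number tends to one per item when the samples are many and noisy. It exceeds one by a cube-root term as individual ranks begin to be resolved, and is exponentially small once most of them are. From it we obtain the exact condition for consistency of $\widehat\theta$, and its rate throughout the consistent range.

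When the number of samples is fixed, the fitted ranking regenerates together with the data. Each block then contributes the same expected amount of overfitting. For this reason, neither more items nor longer top-$t$ lists remove the bias.
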